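# Join-Distinct Aggregates over Multi-Way Joins: Near-Tight Space Bounds for Multi-Pass Update Streams

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Join-Distinct query asks for the number of distinct tuples in a projection of a join. Ganguly, Garofalakis, Kumar and Rastogi introduced its streaming version for two relations. We determine how the memory needed for this task depends on the shape of the query, when the query is fixed and a constant number of passes is allowed.

The answer is a function Ψ(s) of the query and its domain sizes, computable by maximum flows. For every conjunctive query, over streams with insertions and deletions, Õ(Ψ(1)) bits suffice to test emptiness, Õ(Ψ(1/ε)) to estimate the count within 1±ε, Õ(Ψ(√t)) to list a result of at most t tuples, and Õ(Ψ(∞)) to count exactly.

For queries without self-joins, the bounds for emptiness and exact counting are optimal up to polylogarithmic factors. If, in addition, no output attribute is a join attribute, then so is the listing bound, and the estimation bound is optimal up to a further factor $2^{O(\sqrt{\log(1/\epsilon)})}$. Our algorithms pass messages along a Gomory–Hu tree of the query. The estimator uses messages of accuracy only about √ε and cancels their first-order errors across the whole tree.

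## 1. INTRODUCTION

Distinct counts over joins arise in query optimization, network monitoring and graph analysis. For example, an operator may want the number of distinct (customer, server) pairs connected through a chain of session, address-translation and routing tables. One pair can have many witnesses in the join, so the join size says little about this count.

Ganguly et al. [11] studied $|\pi_{A,C}(R_1(A,B)\bowtie R_2(B,C))|$ in one pass over an update stream. With more relations, one pass is often too few. In the chain $R_1(A,B)\bowtie R_2(B,C)\bowtie R_3(C,D)$, one late tuple in each of $R_1$ and $R_3$ can probe any entry of $R_2$. A one-pass algorithm therefore needs memory proportional to the number of possible $(B,C)$ pairs. We allow a constant number of passes, as when the data lies in a log or at sites that can be polled. We then ask what each query costs at each accuracy.

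**Prior Work.** Cohen [9] and Amossen, Campagna and Pagh [2] gave fast estimators for reachability counts and Boolean matrix products. Most work on communication concerns two relations held by two parties, with $n$ join values:

- Van Gucht et al. [21] showed that $t$ answers can be listed with $\tilde O(n\sqrt t)$ bits, and proved an $\Omega(n/\epsilon^{2/3})$ lower bound for estimation.
- Woodruff and Zhang [23] gave a two-round estimator using $\tilde O(n/\epsilon)$ bits.
- Gopalan et al. [15] obtained the same linear dependence on $1/\epsilon$ for additive estimates of general two-party expectations, by a debiasing identity.

For general queries, Dell, Lapinskas and Meeks [10] reduce estimation to $\tilde O(\epsilon^{-2})$ adaptive emptiness tests. Addanki, McGregor and Musco [1] give a non-adaptive reduction for two output attributes. We know of no earlier characterization of the space needed for Join-Distinct aggregates over general joins.

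**Our Contributions.** We associate with a query the function

$$\Psi(s)=W(s)+\min\{V,s^2\}.$$

The quantities $W(s)$ and $V$ are defined by cuts in Section 2.2. Informally, $W(s)$ is the number of values that one relation can convey to another through the query, when up to $s$ values may also travel through the output. $V$ is the number of values that one relation can convey to the output. We say that outputs are *private* if each output attribute occurs in only one relation. This is the main setting of [11].

• **A characterization for four tasks.** For every fixed conjunctive query, each task below takes $O(1)$ passes and $\tilde O(\Psi(s))$ bits. The lower bounds assume no self-joins and bound the product of passes and space.

| Task | $s$ | Lower bound | Further assumption |
|---|---|---|---|
| Emptiness | $1$ | $\Omega(\Psi(s))$ | none |
| $(1\pm\epsilon)$-estimate | $1/\epsilon$ | $\Omega(\Psi(s))/2^{O(\sqrt{\log s})}$ | private outputs |
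| Listing at most $t$ answers | $\sqrt t$ | $\Omega(\Psi(s))$ | private outputs |
| Exact count | $\infty$ | $\Omega(\Psi(s))$ | none |

For example, suppose the output domains are large. A star $\pi_{A_1,\dots,A_k}(R_1(A_1,B)\bowtie\dots\bowtie R_k(A_k,B))$ has $\Psi(1/\epsilon)=n_B/\epsilon+\epsilon^{-2}$ for every $k\ge2$, where $n_B$ is the domain size of $B$. The chain above, with outputs $A,D$ and $n_B\ge n_C$, has $\Psi(1/\epsilon)=\Theta(n_B\min\{1/\epsilon,n_C\}+\epsilon^{-2})$. A cycle of binary relations has $W(1)=n_{\max}n_{\min}$.

• **Near-optimal query plans.** We pass messages as Yannakakis does [24], but along a Gomory–Hu tree. Such a tree exists for cyclic queries too. Even for an acyclic query, it need not be a join tree, and it may change with $\epsilon$.

• **Error cancellation on trees.** We extend the two-party debiasing idea of [15, 23] to relative error over arbitrary trees. For every query, accuracy $\epsilon$ costs at most a factor $\tilde O(1/\epsilon)$ over $W(1)$, plus one ordinary distinct-count sketch.

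• **Lower bounds from flows.** The flows dual to our cuts embed a two-relation instance of the right size in the query.

## 2. PRELIMINARIES

### 2.1 Stream Model and Problem Formulation

A query $Q$ has *atoms* $R_1(X_1),\dots,R_q(X_q)$ and a set $F$ of output attributes. Attribute $v$ has domain size $n_v$, and $n(Y)=\prod_{v\in Y}n_v$. A *solution* of a set of atoms is a tuple of their join. The answer set is

$$M=\pi_F(R_1\bowtie\dots\bowtie R_q).$$

The stream inserts and deletes tuples. Multiplicities stay nonnegative, and a tuple is present if its final multiplicity is positive. Let $N$ bound the total magnitude of the updates. For $0<\epsilon\le1/2$, an *$\epsilon$-estimate* is within $\epsilon|M|$ of $|M|$ with probability at least $2/3$. Taking medians raises this probability in the usual way.

The query is fixed, while the domain sizes and $\epsilon$ vary freely. The notation $\tilde O$ hides polylogarithmic factors in $N$, the $n_v$ and $1/\epsilon$. Hidden constants and exponents may depend on $Q$. We take the $n_v$ and all finite values of $s$ to be powers of two, which changes our bounds only by constant factors. Logarithms are binary.

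We use the following known results. For a nonnegative integer vector under updates, $\tilde O(\epsilon^{-2}\log(1/\delta))$ bits suffice to estimate its support size within $1\pm\epsilon$ with probability $1-\delta$ [17]. A *$k$-set sketch* of $\tilde O(k)$ bits returns the support if it has at most $k$ elements, and otherwise reports that it is larger [12].

Set disjointness on $u$ bits needs $\Omega(u)$ bits of randomized communication [16, 19]. So does *Gap-Hamming*, which asks whether two $u$-bit strings have distance at least $u/2+\sqrt u$ or at most $u/2-\sqrt u$ [6].

### 2.2 The Cut Function of a Query

For a set $S$ of atoms, let $\partial S$ be the set of attributes that occur both in $S$ and in its complement $\bar S$. Let $F(S)$ be the set of output attributes that occur only in $S$. Define

$$\beta(S)=n(\partial S)\,n(F(S)),\qquad \lambda_s(S)=n(\partial S)\min\{s,\ n(F(S)),\ n(F(\bar S))\},$$

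$$W(s)=\max_{i\ne j}\ \min_{S:\,i\in S,\ j\notin S}\lambda_s(S),\qquad V=\max_i\ \min_{S\ni i}\beta(S).$$

If $q=1$, put $W(s)=1$. Note that $\lambda_\infty(S)=\min\{\beta(S),\beta(\bar S)\}$ and $W(s)\le sW(1)$.

These are cut values in a vertex-capacitated *query network*. It has a vertex of unbounded capacity for each atom, a vertex of capacity $\log n_v$ for each attribute $v$, and a vertex $z$ of capacity $\log s$. Each atom is adjacent to its attributes, and $z$ is adjacent to the output attributes.

To separate $S$ from $\bar S$, one must remove $\partial S$ together with one of $\{z\}$, $F(S)$ and $F(\bar S)$. The cheapest separator thus costs $\log\lambda_s(S)$. Hence $\log W(s)$ is the largest maximum flow between two atoms. Similarly, $\log V$ is the largest maximum flow from an atom to $z$, when $z$ has unbounded capacity.

**Lemma 2.1.** *For each $s$ there is a tree on the atoms such that deleting any edge leaves a bipartition $(S,\bar S)$ with $\lambda_s(S)\le W(s)$.*

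**Proof:** Split each capacitated vertex into an entry node and an exit node, joined by an arc of that capacity. The cut function of the resulting digraph is submodular. Minimizing it over the placement of the non-atom nodes preserves submodularity and gives the symmetric function $\log\lambda_s$.

Every symmetric submodular function has a Gomory–Hu tree [13, 14]. This is a tree on the ground set in which the bipartition at each edge $\{i,j\}$ minimizes the function among sets separating $i$ from $j$. ∎

When $V$ is small, exact counting will be as cheap as estimation.

**Lemma 2.2.** *If $V\le s^2$, then $W(\infty)\le\max\{V,W(s)\}$. Hence $\Psi(\infty)\le2\Psi(s)$.*

**Proof:** Fix $i\ne j$ and a set $P\ni i$ with $\beta(P)\le V$. If $j\notin P$, then $P$ is the required cut. Otherwise take a set $S$ separating $i$ from $j$ with $\lambda_s(S)\le W(s)$. We are done unless $\lambda_s(S)=s\,n(\partial S)$.

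Both $P\cap S$ and $P\setminus S$ separate $i$ from $j$. An attribute outside $\partial S$ is counted in at most one of $\beta(P\cap S)$ and $\beta(P\setminus S)$. If it is counted, then it is also counted in $\beta(P)$. Therefore

$$\beta(P\cap S)\,\beta(P\setminus S)\le n(\partial S)^2\beta(P)\le W(s)^2,$$

and one of the two sets has $\lambda_\infty\le W(s)$. ∎

## 3. SYNOPSIS STRUCTURE AND ESTIMATION ALGORITHM

We first describe exact messages on the tree, then a way to compress them, and finally the estimator.

### 3.1 Tables on the Tree

Fix a tree from Lemma 2.1. For a directed edge $e=(i\to j)$, let $S_e$ be the set of atoms on the side of $i$. We use the following terms.

- A *key* of $e$ is an assignment to $\partial S_e$.
- The *table* $J_e$ is the projection of the solutions of $S_e$ on $\partial S_e\cup F(S_e)$.
- The *inputs* of $e$ are the edges entering $i$ from neighbors other than $j$.
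- A *match* is a tuple of $R_i$ together with one key for each input, all agreeing on common attributes.

For an input $g$, any attribute shared by $S_g$ and an atom outside it lies in $\partial S_g$. So a match determines a key of $e$, and:

> (∗) The solutions of $S_e$ are obtained by choosing a match and then, independently for each input $g$, a solution of $S_g$ extending its key. The same holds for the whole query if all edges entering $i$ are taken as inputs.

Suppose a property of tuples can be checked from stored data. One counter can sum the updates to tuples of $R_i$ with that property. After a pass, it is positive exactly when such a tuple is present. By (∗), $J_e$ can therefore be computed from the tables of its inputs with one pass and $\beta(S_e)$ counters.

**Proposition 3.1.** *There are deterministic $q$-pass algorithms that count and list $M$ in $\tilde O(\Psi(\infty))$ bits, and test emptiness in $\tilde O(\Psi(1))$ bits.*

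**Proof:** Add a virtual atom $R_0(F)$, as in the theory of free-connex queries [3], and regard the new query as having no outputs. In it, a set $S\not\ni0$ has cut value $\beta(S)$. Lemma 2.1 gives a tree whose cuts are all at most $\max\{W(\infty),V\}$.

Root this tree at $0$ and compute its tables upwards. An assignment to $F$ is an answer exactly when the tables entering $0$ have rows that agree with it and with each other. We enumerate the assignments and test each one. For emptiness, apply this algorithm with $F=\emptyset$. ∎

Now return to the tree of $Q$ for a finite $s$. Orient each edge towards a side with the larger value of $n(F(\cdot))$, and choose a sink as the root. Since $F(\cdot)$ is monotone, the set $S$ below any edge has $n(F(S))\le n(F(\bar S))$. Call the edge *narrow* if $n(F(S))\le s$, and *wide* otherwise. Then

$$\beta(S)\le W(s)\ \text{ on narrow edges},\qquad s\,n(\partial S)\le W(s)\ \text{ on wide edges}.\tag{1}$$

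Edges below a narrow edge are narrow. The root and the wide edges thus form a subtree, which we call the *trunk*. By (1), we can store the upward tables of all narrow edges. On wide edges we can afford $\tilde O(s)$ bits per key.

### 3.2 Our Synopsis: Signed Families

Assign each output attribute to one atom containing it, called its *owner*. A *signed family* over $Y\subseteq F$ is a list $\mu=(c_u,\Sigma_u)_{u\in I}$, where $c_u$ is a real coefficient and $\Sigma_u$ is a set of assignments to $Y$. Families are added by concatenation. For families over disjoint attribute sets, $\mu\otimes\nu$ consists of all Cartesian products of their sets, with the coefficients multiplied.

A family over all of $F$ has *value* and *mass*

$$\langle\mu\rangle=\sum_{u:\,\Sigma_u\cap M\ne\emptyset}c_u,\qquad \|\mu\|=\sum_{u:\,\Sigma_u\cap M\neq\emptyset}|c_u|.$$

The *counting family* lists all singletons with coefficient 1. Over $F$, its value and mass are both $|M|$.

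**Compression.** Fix parameters $\ell$ and $m$. Suppose first that $|I|\le2^\ell$ and that all coefficients equal $c$. Identify $I$ with a subset of $\mathrm{GF}(2^\ell)$, and draw a uniformly random affine bijection $h(u)=h_1u+h_0$.

For a bit string $w$, let $I_w$ be the set of $u\in I$ such that $h(u)$ begins with $w$. Write $[I']$ for the one-term family $(1,\bigcup_{u\in I'}\Sigma_u)$. Put

$$\mu^h=c\Big([I]+\sum_{j=0}^{\ell-1}2^j\big([I_{0^j0}]+[I_{0^j1}]-[I_{0^j}]\big)\Big).\tag{2}$$

The *compression* $\mathcal C\mu$ is the average of $m$ independent copies of $\mu^h$. A general family is compressed by treating each class of equal coefficients separately and adding the results.

The next theorem shows that when two factors are compressed independently, the product of their errors decays as $1/m$.

**Theorem 3.2.** *Let $\mu,\nu,\rho$ be fixed families, with $\mu$ and $\nu$ of length at most $2^\ell$ and compressed independently. Whenever the products below are families over $F$,*

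1. $\mathbf E\|\mathcal C\mu\otimes\rho\|\le(2\ell+1)\,\|\mu\otimes\rho\|$;
2. $\mathbf E\big|\langle(\mathcal C\mu-\mu)\otimes(\mathcal C\nu-\nu)\otimes\rho\rangle\big|\le\dfrac{9(\ell+1)^2}{m}\,\|\mu\otimes\nu\otimes\rho\|$.

**Proof:** By linearity and the triangle inequality, we may assume that all coefficients are 1 and that $\rho$ has one term.

For part 1, let $f=\|\mu\otimes\rho\|$. By the union bound, the set of $[I_w]\otimes\rho$ meets $M$ with probability at most $f2^{-|w|}$. The first term of (2) thus contributes at most $f$ to the expected mass, and each level $j$ contributes at most $2f$.

For part 2, we first show that (2) is unbiased. Let $\phi$ be any function on subsets of $I$ with $\phi(\emptyset)=0$. Then

$$\mathbf E\Big[\phi(I)+\sum_j2^j\big(\phi(I_{0^j0})+\phi(I_{0^j1})-\phi(I_{0^j})\big)\Big]=\sum_{u\in I}\phi(\{u\}).\tag{3}$$

To see this, fix $h_1$ and place each $u$ at leaf $h_1u$ of a complete binary trie. As $h_0$ varies, $I_{0^j}$ is the set below a uniform node of depth $j$. The expected sum over $j$ therefore runs over all internal nodes, and it telescopes to the leaves minus the root.

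Let $Y(h,h')=\langle\mu^h\otimes\nu^{h'}\otimes\rho\rangle$. By (3),

$$\langle(\mu^h-\mu)\otimes(\nu^{h'}-\nu)\otimes\rho\rangle=Y-\mathbf E_hY-\mathbf E_{h'}Y+\mathbf EY.$$

This is an orthogonal projection of $Y$ in $L_2$, and it has mean zero when either hash function is fixed. The quantity in part 2 averages $m^2$ such variables, which are pairwise orthogonal. It remains to show that $Y$ has $L_2$ norm at most $9(\ell+1)^2g$, where $g=\|\mu\otimes\nu\otimes\rho\|$.

Let $I'$ index $\nu$. Let $G\subseteq I\times I'$ be the bipartite graph of pairs whose product set, together with the set of $\rho$, meets $M$. It has $g$ edges. Expanding (2) on both sides writes $Y$ as a sum of $(\ell+1)^2$ terms.

The term for levels $j,j'$ is $2^{j+j'}\Delta$, where $\Delta$ is a signed sum of nine indicators. Consider the edges of $G$ inside $I_{0^j}\times I'_{0^{j'}}$, and split each side of this box into its two halves. If some half meets none of these edges, the indicators cancel and $\Delta=0$. Otherwise the $2\times2$ pattern of nonempty quarters has no empty row or column, so it contains one of its two diagonals. There are then two edges that lie in different halves on both sides.

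Under $h$, two distinct indices map to a uniform pair of distinct field elements. They fall in different halves of $I_{0^j}$ with probability at most $4^{-j}$. Hence $\Pr[\Delta\ne0]\le g^24^{-j-j'}$, and the term has $L_2$ norm at most $9g$.

A term pairing level $j$ with $[I']$ needs two edges in different halves of $I_{0^j}$. It is nonzero with probability at most $g^24^{-j}$, so its norm is at most $3g$. The symmetric terms are bounded in the same way, and the term for $[I]\otimes[I']$ is at most $g$. Summing these bounds completes the proof. ∎

**Maintenance.** Consider a compressed family over the outputs owned by $S_e$. Its *synopsis* has one bit for each term $\Sigma$ and each key of $e$. The bit records whether some solution of $S_e$ has that key and has its owned outputs in $\Sigma$.

Every family that we compress will be a product of the counting family of atom $i$ and one family for each input of $e=(i\to j)$. By (∗), the stored synopses or tables of the inputs tell us whether a given tuple of $R_i$ witnesses a given bit. The new synopsis therefore takes one pass, with one counter per bit. The uncompressed product is enumerated when needed and is never stored.

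### 3.3 The Join-Distinct Estimator

Let $s=1/\epsilon$. Number the trunk nodes $1,\dots,r$, with children before parents. Let $\delta_i$ be the counting family of the outputs owned by $i$ or by the subtrees attached to $i$ through narrow edges. With $c$ ranging over children in the trunk, define

$$\mu_i=\delta_i\otimes\bigotimes_{c\text{ child of }i}\hat\mu_c,\qquad \hat\mu_i=\mathcal C\mu_i\quad(i<r).$$

The value $\langle\mu_r\rangle$ is a first estimate of $|M|$, but its error decays only as $1/\sqrt m$. We correct it by measuring the error made at each compression. For $j>i$, let

$$\theta_{i,j}=\delta_j\otimes\bigotimes_{c\text{ child of }j,\ c<i}\hat\mu_c,\qquad \nu_i=\bigotimes_{j>i}\theta_{i,j}.$$

Thus $\nu_i$ represents the rest of the tree at the moment when $\mu_i$ is compressed. It is too large to store, so we approximate it.

Node $i$ is a leaf of the subtree on $\{i,\dots,r\}$. Direct this subtree towards $i$. Each $j>i$ multiplies $\theta_{i,j}$ by the families it receives, compresses the product with fresh hash functions, and passes it on. Let $\hat\nu_i$ be the family that reaches $i$. Our estimator is

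$$Z=\langle\mu_r\rangle+\sum_{i<r}\big(\langle\mu_i\otimes\hat\nu_i\rangle-\langle\hat\mu_i\otimes\hat\nu_i\rangle\big).\tag{4}$$

> **procedure** TreeEstimator($\epsilon$)
> 1. If $V\le\epsilon^{-2}$, return the exact count of Proposition 3.1.
> 2. Moving upwards, build the narrow tables and the synopses of all $\hat\mu_i$.
> 3. For all $i<r$ in parallel, build the synopsis of $\hat\nu_i$.
> 4. In one more pass, approximate (4) as described in Section 4.2, and return it.

## 4. ANALYSIS

We bound the error of (4), then the space needed to evaluate it, and then prove the lower bounds.

### 4.1 Error Analysis

Put $\kappa=(2\ell+1)^q$. Each product considered below arises from the counting family by at most $q$ steps, each of which compresses one factor with fresh randomness. By part 1 of Theorem 3.2, its expected mass is at most $\kappa|M|$.

The product $\mu_1\otimes\nu_1$ is the counting family. Also $\hat\mu_i\otimes\nu_i=\mu_{i+1}\otimes\nu_{i+1}$, where $\nu_r$ is the empty product. Telescoping gives

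$$|M|=\langle\mu_r\rangle+\sum_{i<r}\langle(\mu_i-\hat\mu_i)\otimes\nu_i\rangle.$$

Subtracting this from (4), we obtain

$$Z-|M|=\sum_{i<r}\langle(\mu_i-\hat\mu_i)\otimes(\hat\nu_i-\nu_i)\rangle.$$

Fix $i$, and perform the $r-i$ compressions that turn $\nu_i$ into $\hat\nu_i$ one at a time. Each replaces a product $\xi\otimes\rho$ by $\mathcal C\xi\otimes\rho$. Hence $Z-|M|$ is a sum of at most $q^2$ terms of the form

$$\langle(\mu_i-\mathcal C\mu_i)\otimes(\mathcal C\xi-\xi)\otimes\rho\rangle.$$

For one such term, condition on the hash functions of $\hat\mu_1,\dots,\hat\mu_{i-1}$ and on the earlier steps towards $\hat\nu_i$. This fixes $\mu_i$, $\xi$ and $\rho$. The two displayed compressions remain independent, because $\hat\nu_i$ does not use $\hat\mu_i$. Part 2 of Theorem 3.2 and the mass bound now give

$$\mathbf E\big|Z-|M|\big|\le9q^2(\ell+1)^2\kappa|M|/m.$$

Let $m$ be the least power of two that is at least $180q^2(\ell+1)^2\kappa/\epsilon$. By Markov's inequality, the error exceeds $\epsilon|M|/2$ with probability at most $1/10$.

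### 4.2 Space-Usage Analysis

Every coefficient has the form $\pm2^a$ for an integer $a$ with $-q\log m\le a\le q\ell$. If $m\le2^\ell$, there are $O(\ell)$ coefficient classes. A compressed family then has $O(m\ell^2)$ terms, and a family awaiting compression has at most $n(F)\cdot O(m\ell^2)^q$ terms.

Choose $\ell=\lceil C\log(n(F)/\epsilon)\rceil$ for a large enough constant $C=C(q)$. Then $m$ and all these lengths are at most $2^\ell$, as required. A synopsis on a wide edge takes $\tilde O(n(\partial S)/\epsilon)$ bits, including its hash functions. By (1), all tables and synopses together take $\tilde O(W(1/\epsilon))$ bits.

The value $\langle\hat\mu_i\otimes\hat\nu_i\rangle$ can be computed exactly. The two synopses lie on opposite directions of one edge, and a product of two terms meets $M$ exactly when the terms share a marked key.

The other values in (4) are $\langle\mu_r\rangle$ and the $\langle\mu_i\otimes\hat\nu_i\rangle$. Each belongs to a node at which all entering families are stored. By (∗), one counter per term would tell us which terms meet $M$. We do not store these counters. For each coefficient class, we feed their updates to a support-size sketch of accuracy $\epsilon'=\epsilon/(20q\kappa)$.

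These sketches take $\tilde O(\epsilon^{-2})$ bits, with total failure probability at most $1/10$. When they succeed, the added error is at most $\epsilon'$ times the total mass of the families. That mass has expectation at most $q\kappa|M|$, so this bound exceeds $\epsilon|M|/2$ with probability at most $1/10$.

The three failure probabilities sum to less than $1/3$. If $M$ is empty, every value is zero. Steps 2 and 3 take at most $q-1$ passes each. If Step 1 applies, Lemma 2.2 bounds its space; otherwise $\epsilon^{-2}=\min\{V,\epsilon^{-2}\}$. We have proved the following.

**Theorem 4.1.** *For every fixed conjunctive query with $q$ atoms, TreeEstimator returns an $\epsilon$-estimate of $|M|$ over an update stream, using at most $2q$ passes and $\tilde O(\Psi(1/\epsilon))$ bits.* ∎

### 4.3 Lower Bounds

We route the bits of a small query along flow paths, in the spirit of the embeddings of Marx [18]. We say that $Q$ *simulates* $Q'$ if each tuple of an instance of $Q'$ can be replaced by a fixed set of tuples so that, after some fixed tuples are added, the answers of the two queries correspond bijectively.

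**Lemma 4.2.** *Let $Q$ have no self-joins.*

1. *$Q$ simulates the one-relation query $R(A)$, with output $A$ and $n_A=V$.*
2. *If $q\ge2$, then for every $s$ it simulates $\pi_{A,E,C}(R(A,E,B)\bowtie R'(E,B,C))$ with domain sizes $n_A=n_C=a\le s$, $n_E=e$ and $n_B=b$, where $aeb=W(s)$. If the outputs of $Q$ are private, then $e=1$.*

**Proof:** Consider a collection of paths in the query network that avoid $z$. Suppose that each contains an attribute, and that at most $\log n_v$ of them contain $v$. Give each path a bit. For a vector $\omega$ of these bits, let $\tau(\omega)$ assign to each attribute the bits of the paths through it, padded with zeros.

For each atom $k$, choose a set $\Omega_k$ of vectors defined by a condition on the paths containing $k$. Let $R_k$ be the projection of $\tau(\Omega_k)$ on $X_k$. We claim that the join is $\tau(\bigcap_k\Omega_k)$.

Clearly the join contains this set. Conversely, consecutive attributes on a path share an atom, so in any solution they carry the same bit for that path. Every solution is thus $\tau(\omega)$ for some $\omega$. Its projection on $X_k$ determines the bits of all paths containing $k$, so $\omega\in\Omega_k$. This proves the claim.

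For part 1, integral maximum flow gives $\log V$ paths from some atom $i$ to output attributes. Let their bits form $A$, let $\Omega_i$ express membership in $R$, and leave the other atoms unconstrained.

For part 2, take $\log W(s)$ simple paths between two atoms $i$ and $j$, within the capacities. At most $\log s$ of them pass through $z$. Delete $z$ from these paths. Their initial pieces carry the bits of $A$, and their final pieces carry the bits of $C$. Each piece contains an output attribute.

Among the other paths, those that meet an output attribute carry $E$, and the rest carry $B$. Let $\Omega_i$ express $R$, let $\Omega_j$ express $R'$, and leave the other atoms unconstrained. The outputs then show exactly $A$, $E$ and $C$.

A private output attribute is adjacent only to its atom and to $z$. So if the outputs are private, no path carries $E$. ∎

**Theorem 4.3.** *Let $Q$ have no self-joins. Consider a randomized algorithm with $p$ passes, $\sigma$ bits and success probability $2/3$, even on insert-only streams.*

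*(a) If it tests emptiness, then $p\sigma=\Omega(\Psi(1))$.*

*(b) If it computes $|M|$, then $p\sigma=\Omega(\Psi(\infty))$.*

*(c) If it returns an $\epsilon$-estimate, then $p\sigma=\Omega(W(1)+\min\{V,\epsilon^{-2}\})$. If the outputs are private, then also*

$$p\sigma\ge\Omega(\Psi(1/\epsilon))\big/2^{O(\sqrt{\log(1/\epsilon)})}.$$

**Proof:** Two players who hold parts of the stream can run the algorithm with $2p\sigma$ bits of communication.

Consider first one relation with domain size $u$, into which the players insert sets $x$ and $y$. After they exchange $|x|$ and $|y|$, the exact size of $x\cup y$ decides disjointness. An $\epsilon$-estimate decides Gap-Hamming on $\lfloor\min\{u,\epsilon^{-2}\}/5\rfloor$ bits, since the distance is $2|x\cup y|-|x|-|y|$. With part 1 of Lemma 4.2, this gives all the terms involving $V$.

For the terms involving $W$, we may assume $q\ge2$ and use part 2 of the lemma. If $s=1$, then $a=1$, and emptiness is disjointness on $eb=W(1)$ elements. This proves (a). An $\epsilon$-estimate decides emptiness, so it also proves the first bound in (c).

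Now take $s=\infty$ for (b), or $s=1/\epsilon$ and $e=1$ for (c). If $b\le a$, fix $R'$ to enforce $C=B$. This leaves a one-relation instance with $u=aeb=W(s)$. In case (c) we have $u\le a^2\le\epsilon^{-2}$. In both cases, the one-relation bound gives $\Omega(W(s))$.

Otherwise $b\ge2a$. For (b), reserve one value of $B$ for each value of $A$, and use these values to make every triple with $A\ne C$ an answer. On the remaining $b-a$ values, the players insert two subsets of a universe of size $ae(b-a)$, one in $R$ and one in $R'$. The count equals $ea(a-1)$ exactly when the subsets are disjoint. This gives $\Omega(aeb)$.

For (c), Lemma A.2 in the appendix gives $\Omega(ab)/2^{O(\sqrt{\log a})}$. ∎

## 5. EXTENSIONS

**Listing the Answers.** Suppose that $|M|\le t$ is promised, and that each answer must be written once to a write-only output.

**Theorem 5.1.** *For every fixed conjunctive query, this task takes $q$ passes and $\tilde O(\Psi(\sqrt t))$ bits. For queries with private outputs and no self-joins, every $p$-pass randomized algorithm needs $\Omega(\Psi(\sqrt t)/p)$ bits.*

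**Proof:** Let $s=\sqrt t$. If $V\le t$, use Proposition 3.1 and Lemma 2.2. Otherwise, call a key of a directed edge $e$ *light* if at most $s$ rows of $J_e$ extend it, and *heavy* if more do. We store the upward narrow tables, whose keys are all light. For both directions of every wide edge, we compute which keys are heavy, and the rows of the light keys.

To do this, consider the matches whose input keys all have at least one row. By (∗), if such a match uses a heavy key, then the key it determines is heavy. One counter per key detects this case. In every other case, all rows of the key come from stored rows of light input keys. An $s$-set sketch then recovers them or reports that the key is heavy. By (1), this takes $\tilde O(W(s))$ bits and at most $q-1$ passes.

Now take any solution of the query and any wide edge. The rows extending its key in the two directions combine freely into distinct answers. The product of their numbers is at most $t$, so at least one direction is light. Orient each wide edge in such a direction. At a sink of the trunk, the solution uses only light keys.

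Every answer therefore arises from a match of light keys at some trunk node. In one more pass, we feed all answers arising in this way to a $t$-set sketch.

For the lower bound, listing determines $|M|$, so the one-relation instance gives $\Omega(\min\{V,t\})$. The two-relation instance of Lemma 4.2 has at most $a^2\le t$ answers. It has an answer with $A=C$ exactly when two subsets of a universe of size $ab=W(s)$ intersect. ∎

Some restriction on the outputs is necessary here. For the full join $R_1(A,B)\bowtie R_2(B,C)$, one pass finds the common values of $B$. A second pass recovers the at most $t$ participating tuples of each relation. This takes $\tilde O(n_B+t)$ bits, although $W(\sqrt t)=n_B\sqrt t$ for large output domains.

**Self-Joins.** Our algorithms treat each atom separately, so they allow self-joins. Suppose that all attributes have the same domain size. Then Theorem 4.3(b) also holds for every *minimal* query with self-joins. A query is minimal if every endomorphism fixing the output attributes is a bijection, and every query is equivalent to a minimal one [7]. The case $F=\emptyset$ covers emptiness.

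The reduction is a standard one (see [8]). Let $Q^*$ be $Q$ with distinct relation names. In an instance of $Q^*$, tag each value with its attribute, and merge the relations that have the same name in $Q$. Replace each value tagged with $v\in F$ by $k_v$ interchangeable copies. The number of answers of $Q$ is then a polynomial of degree at most $|F|$ in the $k_v$.

The coefficient of $\prod_{v\in F}k_v$ counts the answers, before copying, whose tags permute $F$. The tags of a solution for such an answer form an endomorphism. Some power of it fixes $F$ pointwise, so it is an automorphism. The coefficient therefore equals the count for $Q^*$ times the number of permutations of $F$ that extend to automorphisms. Interpolation recovers it from $O(1)$ runs, on domains larger by a constant factor.

## 6. CONCLUSIONS

For queries with private outputs and no self-joins, one cut function gives the constant-pass space of testing, estimating, listing and exactly counting the answers. In particular, estimating within $1\pm\epsilon$ costs essentially as much as listing $\epsilon^{-2}$ answers. For emptiness and exact counting, the outputs need not be private.

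Two gaps remain. Our estimation bounds differ by a factor $2^{O(\sqrt{\log(1/\epsilon)})}$ beyond polylogarithmic terms. When join attributes appear in the output, they may differ by a factor $\tilde O(1/\epsilon)$. We have not optimized the running time or the logarithmic factors, whose exponents grow with the query.

## APPENDIX

## A. LOWER-BOUND PROOF

We prove the two-relation bound used in Theorem 4.3(c). The first lemma is a form of the bound for sums of disjointness instances used in [21, 22]. We derive it from the following theorem of Braverman et al. [5].

There is a constant $\rho>0$ such that every protocol solving Gap-Hamming on $K$ bits with error at most $\rho$ satisfies $I(x;\Pi\mid y)+I(y;\Pi\mid x)=\Omega(K)$ for independent uniform $x,y$. Here $\Pi$ consists of the transcript and the public coins.

**Lemma A.1.** *Alice and Bob hold $K\times d$ Boolean matrices. Estimating the number of rows in which they have a common 1, within $\sqrt K/4$ and with probability $2/3$, takes $\Omega(Kd)$ bits for large $K$.*

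**Proof:** We may assume that $d=2k+1$ and that the error probability is at most $\rho$. Let the protocol use $C$ bits.

Given uniform $x,y\in\{0,1\}^K$, the players draw a public layout $\Gamma$, following [19]. In each row it randomly chooses one special position, $k$ positions for Alice and $k$ for Bob. Each player fills his or her own positions with private random bits, and the other player's positions with zeros. In the special position of row $f$, they put $x_f$ and $y_f$.

The protocol now estimates $|x\wedge y|$. With $O(\log K)$ more bits to exchange $|x|$ and $|y|$, this solves Gap-Hamming. We bound the information that it reveals.

Given $(\Pi,\Gamma)$, the strings $x$ and $y$ are independent, by the rectangle property. Under this conditional distribution, put

$$p_f=\Pr[x_f=0],\qquad g_f=1-H(x_f\mid x_{<f}),$$

and define $p'_f$ and $g'_f$ in the same way for $y$. The information cost of the simulation is $\mathbf E\sum_f(g_f+g'_f)$.

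Let $T=\{f:y_f=0\}$. For $f\in T$, let $A_f$ consist of Alice's positions and the special position. Condition on $y$, on $x_{\bar T}$, on the layout outside $T$, and on the sets $A_f$. Alice's $(k+1)|T|$ bits in these sets are uniform, and $\Pi$ lowers their entropy by at most $C$. The special positions are uniform in the sets $A_f$, independently of the matrices and of $\Pi$. Shearer's inequality gives

$$H(x_T\mid x_{\bar T},y,\Gamma,\Pi)\ge\mathbf E|T|-C/(k+1).$$

By the chain rule, the left side is at most $\mathbf E\sum_{f\in T}(1-g_f)$. Put $\delta=C/((k+1)K)$, and from now on average over a uniform row $f$ as well. We obtain $\mathbf E[g_fp'_f]\le\delta$, and by symmetry $\mathbf E[g'_fp_f]\le\delta$.

Let $\eta=\delta^{1/3}$. We may assume $\eta\le1/8$, since otherwise we are done. Call $(f,\Pi,\Gamma)$ *good* if both $p_f$ and $p'_f$ are within $\eta$ of $1/2$. By Pinsker's inequality, $g_f\ge2(p_f-1/2)^2$, and likewise for $g'_f$. Outcomes that are not good therefore contribute at most $\delta/\eta^2=\eta$ to $\mathbf E[p_fp'_f]=1/4$. Hence

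$$1/4\le(1/2+\eta)^2\Pr[\text{good}]+\eta,$$

which gives $\Pr[\text{good}]\ge1-8\eta$. On good outcomes $p'_f\ge1/4$, so $\mathbf Eg_f\le4\delta+8\eta$. The same bound holds for $g'_f$.

The total information cost is thus $O(\delta^{1/3}K+\log K)$. By [5], $\delta=\Omega(1)$. ∎

**Lemma A.2.** *Let $n_A=n_C=a$, $n_B=b\ge2a$ and $\epsilon\le1/a$. If Alice holds $R$ and Bob holds $R'$, then an $\epsilon$-estimate of $|\pi_{A,C}(R(A,B)\bowtie R'(B,C))|$ takes $\Omega(ab)/2^{O(\sqrt{\log a})}$ bits.*

**Proof:** For bounded $a$, this follows from disjointness. Otherwise let $w=\lfloor a/2^{c\sqrt{\log a}}\rfloor$ for a large constant $c$. Behrend's theorem [4] gives a set $\Lambda\subseteq[w]$ of size $w/2^{O(\sqrt{\log w})}$ with no three-term arithmetic progression.

Consider the Ruzsa–Szemerédi graph [20] on $[3w]\times[3w]$, whose $K=w|\Lambda|$ edges are $(x+\lambda,x+2\lambda)$ for $x\in[w]$ and $\lambda\in\Lambda$. Use $3w$ values of $B$, one for each left vertex, to make exactly the non-edges answers.

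Let $d=\lfloor b/(2w)\rfloor$, and use $wd$ further values $(x,j)\in[w]\times[d]$ of $B$. Index the rows of an instance of Lemma A.1 by the pairs $(x,\lambda)$. For each 1 in row $(x,\lambda)$ and column $j$ of her matrix, Alice inserts $(x+\lambda,(x,j))$. For each such 1 in his matrix, Bob inserts $((x,j),x+2\lambda)$.

The value $(x,j)$ produces pairs of the form $(x+\lambda,x+2\lambda')$. Such a pair is an edge only if $2\lambda'-\lambda\in\Lambda$, which forces $\lambda=\lambda'$. The number of answers is therefore $9w^2-K$ plus the number of rows with a common 1.

The estimate has additive error at most $9w^2/a$, which is at most $\sqrt K/4$ when $c$ is large enough. Lemma A.1 gives the bound $\Omega(Kd)=\Omega(|\Lambda|b)=\Omega(ab)/2^{O(\sqrt{\log a})}$. ∎
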